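# On the Exact Sample Complexity of Certifying Invertibility and Estimating Singular Values

Claude

*Autonomous unpublished manuscript*

***Abstract*—A small singular value can be hidden by the remaining singular modes of a matrix as well as by the noise. In this paper, we determine when this happens for a matrix with unknown singular vectors, observed through $n$ samples with i.i.d. standard Gaussian noise. Specifically, we give a closed-form threshold $\rho_A(t)$ for certifying how many singular values of $A$ exceed a level $t$. For the invertibility of a square matrix, it equals $\|A^{-1}\|_{\mathrm F}^2$. For every matrix, if $n\le(1-\epsilon)\rho_A(t)$, the error probability of every procedure is bounded below in terms of $\epsilon$ alone. Conversely, $(1+\epsilon)\rho_A(t)$ samples suffice when each single mode contributes negligibly to the threshold. We then obtain exact minimax constants. In particular, as $m\to\infty$, all singular values of an arbitrary $m\times m$ matrix can be estimated within $c\sqrt{m/n}$, with probability tending to one, if $c>\sqrt3/2$ but not if $c<\sqrt3/2$. For the smallest singular value alone, the constant is $1/2$.**

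## I. Introduction

Whether a matrix has full rank, and how large its weakest modes are, are basic questions in channel state estimation, in the Hirschfeld-Gebelein-Rényi (HGR) maximal correlation problem [1], and in econometrics [2]. Xu, Wang and Huang [3] studied modes of size $\eta$ by comparing a sample estimate with its low-rank approximation. With the dimensions and the dominant modes fixed, they obtained a sample complexity of order $\eta^{-2}$ as $\eta\to0$. This leaves open what the best procedure can do, and how the answer depends on the rest of the spectrum.

Three lines of earlier work bear on this question. First, minimax rates for the largest singular value and for Schatten norms are given in [4], without sharp constants. Second, sharp detection limits are known for finitely many modes added to pure noise: below the threshold of Baik, Ben Arous and Péché (BBP) [5], no test is consistent [6]–[8]. These proofs analyze the likelihood ratio against pure noise, whereas in our problem both hypotheses may contain a signal of nearly full rank. Third, random matrix theory describes when a gap in the spectrum survives the addition of noise [9]–[13]. Our threshold is a finite-dimensional form of the gap criterion in [9]–[12]. However, the closing of a gap does not by itself show that other statistics fail.

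In this paper, we prove that under i.i.d. Gaussian noise this criterion is an information-theoretic limit for every spectrum. Below the threshold by a fixed fraction, one singular value can be moved to the level in question at a bounded cost in Kullback-Leibler (KL) divergence. The bound does not depend on the dimensions, the rank or the condition number. We also give a matching procedure when no single mode is dominant, and deduce sharp minimax constants for testing the rank and for estimating singular values.

The lower bound does not compute a likelihood ratio. We bound the divergence by the size of the posterior mean of the moving mode, using the smoothing inequality between transport cost and divergence [14]. This posterior mean decays with the noise level at a rate given by its gradient, as in [15], and rotational symmetry forces the gradient to be large. The resulting argument is related to the Nash inequality in [16] and to the eigenvector moment flow [17]. Our resolvent estimates adapt the master equation of [18] and the random characteristics of [19].

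## II. Preliminaries and Definitions

Let $A\in\mathbb R^{m_1\times m_2}$, with $a\triangleq m_1-m_2\ge0$, have singular values $\sigma_1\ge\dots\ge\sigma_{m_2}$. We observe $n$ independent copies of $A+N$, where $N$ has i.i.d. $\mathcal N(0,1)$ entries. The sample mean $\hat A$ is sufficient.

We say that $t\ge0$ *splits $A$ at $j$* if exactly $j$ singular values exceed $t$ and none equals $t$. In particular, $0$ splits $A$ if and only if $A$ has full rank. A *rule* either outputs an integer or abstains. It is *$\alpha$-reliable* if, for every true matrix $B$, the probability of outputting a $j$ at which $t$ does not split $B$ is at most $\alpha$. When $t$ splits $A$, the *sample complexity* $n_\alpha(A,t)$ is the least $n$ for which some $\alpha$-reliable rule outputs the correct $j$ with probability at least $1-\alpha$, for every matrix with the same singular values as $A$.

For $z\in\mathbb C$ different from all $\pm\sigma_k$, define

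$$S_k\triangleq\frac1{|\sigma_k^2-z^2|^2},\qquad T_k\triangleq\sigma_k^2S_k,\qquad K_k\triangleq(\sigma_k^2+|z|^2)S_k=\frac{|\sigma_k-z|^{-2}+|\sigma_k+z|^{-2}}2,$$

and let $S,T,K$ be their sums over $k$. The threshold and its single-mode counterpart are

$$\rho_A(z)\triangleq T+\sqrt{(K-T)^2+aS},\qquad \kappa_A(z)\triangleq\max_k\big(K_k+\sqrt{aS_k}\big).\tag{1}$$

Note that $\rho_A\ge\max\{K,\sqrt{aS}\}\ge\kappa_A/2$, and that $\rho_A=K$ for square matrices. Moreover,

$$\rho_A(0)=\sum_k\sigma_k^{-2}+\Big((m_1-m_2)\sum_k\sigma_k^{-4}\Big)^{1/2}.\tag{2}$$

Multiplying $A$ and $t$ by $\sqrt n$ divides $\rho_A(t)$ and $\kappa_A(t)$ by $n$. Hence in all proofs we take $n=1$ and observe $Y=A+N$.

We write $\|\cdot\|_{\mathrm s}$ for the spectral norm. For $M$ partitioned into blocks of sizes $m_1$ and $m_2$, set

$$\mathcal H(A)\triangleq\begin{bmatrix}0&A\\A^{\mathrm T}&0\end{bmatrix},\quad \Phi(M)\triangleq\begin{bmatrix}(\operatorname{tr}M_{22})I&0\\0&(\operatorname{tr}M_{11})I\end{bmatrix},\quad \Psi(M)\triangleq\begin{bmatrix}0&M_{12}\\M_{21}&0\end{bmatrix}.$$

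The map $\Psi$ is a contraction in every Schatten norm, and for $M=M^{\mathrm T}$,

$$\mathbb E[\mathcal H(N)M\mathcal H(N)]=\Phi(M)+\Psi(M).\tag{3}$$

We call $W=\operatorname{diag}(w_1I_{m_1},w_2I_{m_2})$ *block-scalar*. On the plane spanned by the $k$-th pair of singular vectors, the resolvent $G=(\mathcal H(A)-W)^{-1}$ acts as

$$\frac1{\sigma_k^2-w_1w_2}\begin{bmatrix}w_2&\sigma_k\\\sigma_k&w_1\end{bmatrix},\tag{4}$$

and on the remaining $a$ dimensions it acts as $-1/w_1$. Therefore,

$$\rho_A(z)=\|G_{12}\|_{\mathrm F}^2+\|G_{11}\|_{\mathrm F}\|G_{22}\|_{\mathrm F}\quad\text{when }z^2=w_1w_2.\tag{5}$$

If $\operatorname{Im}W\succ0$, then for every real vector $e$,

$$\operatorname{Im}e^{\mathrm T}Ge=\|(\operatorname{Im}W)^{1/2}Ge\|^2.\tag{6}$$

Finally, we use the Gaussian Poincaré inequality $\operatorname{var}f(N)\le\mathbb E\|\nabla f\|^2$, and the concentration inequality $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\ell^2/2}$ for $\ell$-Lipschitz $f$ [20]. Constants $C,c>0$ may change from line to line, and are absolute unless stated otherwise.

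## III. The Resolvent Analysis

We first compare the resolvents with and without noise. The error is relative, which makes the later bounds dimension-free.

**Lemma 1.** *Let $s\in(0,1]$, $\nu\ge3$, and let $W$ be real and block-scalar. Define*

$$G\triangleq(\mathcal H(A+\sqrt sN)-W-i\nu I)^{-1},\quad \Omega\triangleq W+i\nu I+s\Phi(\mathbb EG),\quad G_0\triangleq(\mathcal H(A)-\Omega)^{-1}.$$

*Let $\omega_1,\omega_2$ be the diagonal values of $\Omega$, let $\xi_b\triangleq\operatorname{Im}\omega_b\ge\nu$, and let $\xi\triangleq\min\{\xi_1,\xi_2\}$. Then, for every real $e\neq0$:*

1) *$\ln\operatorname{Im}e^{\mathrm T}Ge$ and $\ln(\nu+\operatorname{Im}\operatorname{tr}G)$ are $\nu^{-1}$-Lipschitz in $N$, and $\operatorname{var}(\operatorname{tr}G_{bb})\le4\xi/\nu^3$.*

2) *$\operatorname{Im}e^{\mathrm T}G_0e$ and $\mathbb E\operatorname{Im}e^{\mathrm T}Ge$ are within a factor $1+10\nu^{-2}$ of each other, and $|e^{\mathrm T}(\mathbb EG-G_0)e|\le10\nu^{-2}\,\mathbb E\operatorname{Im}e^{\mathrm T}Ge$.*

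3) *With $z_0^2=\omega_1\omega_2$, $\lambda^4=\xi_1/\xi_2$ and $\Lambda=\operatorname{diag}(\lambda I,\lambda^{-1}I)$,*

$$s\rho_A(z_0)\le\frac s2\|\Lambda G_0\Lambda\|_{\mathrm F}^2\le(1+10\nu^{-2})\Big(1-\frac\nu{2\xi_1}-\frac\nu{2\xi_2}\Big).\tag{7}$$

*Proof.* The derivative of $G$ in the direction $\Delta$ is $-\sqrt s\,G\mathcal H(\Delta)G$. By (6), the derivative of $e^{\mathrm T}Ge$ thus has modulus at most $\nu^{-1}\|\Delta\|_{\mathrm s}\operatorname{Im}e^{\mathrm T}Ge$, which gives the Lipschitz bounds. The gradients of $\operatorname{tr}G_{11}$ and $\operatorname{tr}G_{22}$ are $-2\sqrt sG_{11}G_{12}$ and $-2\sqrt sG_{12}G_{22}$. Since $\|G\|_{\mathrm s}\le1/\nu$ and $\nu\|G_{12}\|_{\mathrm F}^2\le\min_b\operatorname{Im}\operatorname{tr}G_{bb}$, the Poincaré inequality completes 1).

Gaussian integration by parts and (3) give $\mathbb E[\sqrt s\mathcal H(N)G]=-s\mathbb E[(\Phi(G)+\Psi(G))G]$. Hence

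$$\mathbb EG-G_0=sG_0\,\mathbb E[\Xi G],\qquad \Xi\triangleq\Phi(G)-\Phi(\mathbb EG)+\Psi(G).$$

From 1), $(\mathbb E\|\Xi\|_{\mathrm s}^2)^{1/2}\le5\sqrt{\xi/\nu^3}$. By (6) and the Cauchy-Schwarz inequality,

$$|e^{\mathrm T}(\mathbb EG-G_0)e|\le5\nu^{-2}\big(\operatorname{Im}e^{\mathrm T}G_0e\cdot\mathbb E\operatorname{Im}e^{\mathrm T}Ge\big)^{1/2},$$

which implies 2).

For 3), let $M_{bc}\triangleq\|(G_0)_{bc}\|_{\mathrm F}^2$. By (6) and 2),

$$s(\xi_1M_{11}+\xi_2M_{12})=s\operatorname{Im}\operatorname{tr}(G_0)_{11}\le(1+10\nu^{-2})(\xi_2-\nu),$$

and the same holds with the indices exchanged. Dividing these inequalities by $2\xi_2$ and $2\xi_1$ and adding gives the second inequality in (7). The first follows from (5). □

The next two lemmas show that a spectral gap passes from $A$ to $Y$, and back. For real block-scalar $W$ and $W_0$, let $\mathcal E(W,W_0,j,L,R)$ be the event that $\hat G\triangleq(\mathcal H(Y)-W)^{-1}$ exists, has exactly $j$ positive eigenvalues, and satisfies

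$$\|\hat G\|_{\mathrm s}\le1/L,\qquad\|\hat G\|_{\mathrm F}^2\le R,\qquad\|W+\Phi(\hat G)-W_0\|_{\mathrm s}\le\sqrt L.\tag{8}$$

This event depends only on the singular values of $Y$.

**Lemma 2.** *Fix $\epsilon\in(0,1)$. Suppose that $G_0=(\mathcal H(A)-W_0)^{-1}$ has $j$ positive eigenvalues, $\frac12\|G_0\|_{\mathrm F}^2\le1-\epsilon$ and $\|G_0\|_{\mathrm s}\le1/L$. Let $W=W_0-\Phi(G_0)$ and $Y=A+N$. Then, with probability tending to one as $L\to\infty$, uniformly in $A$, $W_0$ and the dimensions, $\mathcal E(W,W_0,j,L^{1/4}/2,5/\epsilon)$ holds and the last norm in (8) is at most $1$.*

*Proof.* Let $N_s$ be a matrix Brownian motion with $N_1=N$. Starting from $W_0$, solve $dW_s=-\Phi(G_s)ds$, where $G_s=(\mathcal H(A+N_s)-W_s)^{-1}$. Put $F_2=\frac12\operatorname{tr}G_s^2$ and $F_4=\operatorname{tr}G_s^4$. We stop when $s=1$, $F_2=2/\epsilon$ or $F_4=1/L$, so that $\|G_s\|_{\mathrm s}\le L^{-1/4}\le1$ throughout. By Itô's formula and (3),

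$$dG=-G\,\mathcal H(dN)\,G+G\Psi(G)G\,ds.$$

By Hölder's inequality, the drift of $F_2$ is

$$\operatorname{tr}(G^3\Psi(G))+\tfrac12\operatorname{tr}\big(G^2(\Phi+\Psi)(G^2)\big)\le F_2^2+\tfrac32F_4.$$

Since $\operatorname{tr}(G\Delta G\Delta)\le\operatorname{tr}(G^2\Delta^2)$ for symmetric $\Delta$, the drift of $F_4$ is at most

$$4\operatorname{tr}(G^5\Psi(G))+6\operatorname{tr}\big(G^4(\Phi+\Psi)(G^2)\big)\le(12F_2+10)F_4.$$

Thus $e^{-(24/\epsilon+10)s}F_4$ is a supermartingale up to the stopping time. It starts below $2/L^2$, so $F_4$ reaches $1/L$ with probability $o(1)$.

The martingale parts of $F_2$ and $\operatorname{tr}G_{bb}$ have quadratic variation at most $2/L$, so they are uniformly $o(1)$ in probability. Therefore $F_2(s)\le1-\epsilon+o(1)+\int_0^sF_2^2$, and comparison with $f'=f^2$ gives $F_2\le1/\epsilon$. Hence the process reaches $s=1$ with probability $1-o(1)$. Along the way $G_s$ is continuous and invertible, so it keeps $j$ positive eigenvalues.

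Finally, the drift of $\operatorname{tr}G_{bb}$ has modulus at most $2F_2\|G\|_{\mathrm s}=o(1)$. Thus $\Phi(G_s)=\Phi(G_0)+o(1)$ and $W_1=W+o(1)$. By the resolvent identity, replacing $W_1$ with $W$ changes the norms of $G_1$ by factors $1+o(1)$, changes $\Phi(G_1)$ by $o(1)$, and preserves the signs of the eigenvalues. □

**Lemma 3.** *For all $\alpha,R>0$ there exists $L_0$ with the following property. If $L\ge L_0$ and $\mathcal E(W,W_0,j,L,R)$ has probability at least $\alpha$ for $Y=B+N$, then $\mathcal H(B)-W_0$ is invertible and has $j$ positive eigenvalues.*

*Proof.* Here constants depend on $\alpha$ and $R$, and $L\to\infty$. Apply Lemma 1 to $B$, with $s=1$ and $\nu=\sqrt L$. On $\mathcal E$ we have $\operatorname{Im}\operatorname{tr}G\le R\nu$ and $\|\Phi(G)-\Phi(\hat G)\|_{\mathrm s}\le R\nu$. By part 1) and concentration, $\mathbb E\operatorname{Im}\operatorname{tr}G\le C\nu$, so the variances in part 1) are $o(1)$. Since $\mathbb P(\mathcal E)\ge\alpha$, Chebyshev's inequality and (8) give

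$$\|\Omega-W_0\|_{\mathrm s}\le C\nu,\qquad \nu\le\xi_1,\xi_2\le C\nu.$$

The function $1/\|G\|_{\mathrm s}$ is $1$-Lipschitz, at least $\nu$ everywhere, and at least $L$ on $\mathcal E$. Hence $\mathbb E\|G\|_{\mathrm s}^2\le C/L^2$. Part 2) and (6) then give $\|G_0\|_{\mathrm s}\le C/L$ and $\|G_0\|_{\mathrm F}\le C$. As $\nu=o(L)$, the inverse $G_B\triangleq(\mathcal H(B)-W_0)^{-1}$ exists and equals $(I+o(1))G_0$. Moreover, by the resolvent identity and part 2), $W'\triangleq W_0-\Phi(G_B)$ satisfies $\|W'-W\|_{\mathrm s}\le C\nu$.

From (7), $\frac12\|\Lambda G_B\Lambda\|_{\mathrm F}^2\le1-c$, and $\Lambda$ is bounded. Note that

$$\Lambda G_B\Lambda=(\mathcal H(B)-\Lambda^{-2}W_0)^{-1},\qquad\Phi(\Lambda G_B\Lambda)=\Lambda^{-2}\Phi(G_B).$$

By Lemma 2, with probability $1-o(1)$, the matrix $\mathcal H(Y)-\Lambda^{-2}W'$ has as many positive eigenvalues as $G_B$. This matrix is congruent to $\mathcal H(Y)-W'$. On $\mathcal E$ the latter has $j$ positive eigenvalues, because $\|W'-W\|_{\mathrm s}<L$. The two events intersect for large $L$. □

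For the lower bound, we need a path from a singular value to $t$ around which $\rho$ stays large. Suppose $t$ splits $A$. If $t=0$ or $\rho_A'(t)\ge0$, let $\sigma_*$ be the nearest singular value above $t$. Otherwise, let it be the nearest one below $t$. Put $D=|\sigma_*-t|$. For $x$ between $t$ and $\sigma_*$, let $A_x$ be obtained from $A$ by replacing one copy of $\sigma_*$ with $x$.

**Lemma 4.** *The value $\sigma_*$ exists. For $0<\gamma\le1/300$, every such $x$, and every nonreal $z$ with $|z-x|\le\gamma^2D$,*

$$\rho_{A_x}(z)\ge(1-300\gamma)\rho_A(t).$$

*Proof.* The expression for $\rho$ in (1) is monotone in $(T,K,S)$ on the set $0\le T\le K$, $S\ge0$. Adding a mode increases it by at most that mode's $K_k+\sqrt{aS_k}$.

Let $y\ge0$ lie in the spectral gap containing $t$. Evaluate all quantities at $y$, and put $d_k=|\sigma_k-y|$, $P_k=y^2S_k$, $P=\sum_kP_k$ and $Q=P^2+aS$. Define

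$$\pi_k\triangleq\frac1{\rho_A(y)}\Big(T_k+\frac{PP_k+aS_k/2}{\sqrt Q}\Big),$$

omitting the last term if $Q=0$. Then $\sum_k\pi_k\le1$. Since $\sqrt Q-\sqrt{Q'}\le(Q-Q')/\sqrt Q$ for $Q'\le Q$, multiplying each $(T_k,K_k,S_k)$ by $1-\theta_k\in[0,1]$ lowers $\rho_A(y)$ by at most

$$2\rho_A(y)\sum_k\pi_k\theta_k.\tag{9}$$

For $y>0$ we have $\rho_A'(y)=\sum_kJ_k$, where

$$J_k=\frac{4y}{\sigma_k^2-y^2}\rho_A(y)\pi_k+\frac{2PP_k}{y\sqrt Q}.$$

The second term is at most $2\rho_A(y)\pi_k/y$, and for $\sigma_k>y$ it is at most $2T_k/d_k$. It follows that $J_k$ has the sign of $\sigma_k-y$, and that

$$|J_k|\le\frac{4\rho_A(y)\pi_k}{d_k},\qquad\text{with}\quad|J_k|\ge\frac{\rho_A(y)\pi_k}{d_k}\ \text{ if }\sigma_k\le2y.\tag{10}$$

The signs show that $\sigma_*$ exists. Each of $S_k,T_k,P_k$ is log-convex in $\ln y$, and hence so is $\rho_A$. Therefore $\rho_A$ is nondecreasing as $y$ moves from $t$ toward $\sigma_*$. For $t=0$ this follows directly from the signs.

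Now let $y$ be the point at distance $2\gamma D$ from $x$ toward $t$, or $y=t$ if $|x-t|<2\gamma D$. Then $|y-\sigma_*|\ge2\gamma D$ and $|z-y|\le3\gamma D$. Call a mode *ahead* if it is on the same side of $t$ as $\sigma_*$, and *behind* otherwise. We claim that

$$\sum_{\text{behind}}\pi_k/d_k\le10/D.\tag{11}$$

Modes with $d_k\ge D/2$ contribute at most $2/D$. If some mode behind has $d_k<D/2$, then $|y-t|<D/2$, so all modes ahead have $d_k\ge D/2$. Every such mode behind also satisfies $\sigma_k\le2y$: if it lies above $t$, then $D\le t$ and $y>D/2>d_k$. Since $\sum_{\text{behind}}|J_k|\le\sum_{\text{ahead}}|J_k|$, (10) bounds the contribution of these modes by $8/D$.

For a mode behind, $|\sigma_k\pm z|\le(1+3\gamma D/d_k)|\sigma_k\pm y|$. For a mode ahead, $|\sigma_k\pm z|\le(1+3\gamma)|\sigma_k\pm y|$. For the minus sign, the latter follows from $|\sigma_k-x|\le d_k$ and $d_k\ge2\gamma D$. For the plus sign, use $\sigma_k\ge D$ if $\sigma_*>t$, and use $x\le y$ and $y\ge2\gamma D$ otherwise.

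Thus $(T_k,K_k,S_k)$ at $z$ is at least $1-\theta_k$ times its value at $y$, where $\theta_k=12\gamma$ ahead and $\theta_k=\min\{1,12\gamma D/d_k\}$ behind. Using (9) and (11), and then removing the mode $\sigma_*$, we obtain

$$(1-264\gamma)\rho_A(y)\le\rho_{A_x}(z)+K_*+\sqrt{aS_*},$$

where $K_*,S_*$ belong to $\sigma_*$ and are evaluated at $y$. Finally, $|x-z|\le\frac\gamma2|\sigma_*-y|$ and $|x+z|\le3(\sigma_*+y)$. Comparing with the mode $x$ of $A_x$ gives $K_*+\sqrt{aS_*}\le\frac32\gamma\kappa_{A_x}(z)\le3\gamma\rho_{A_x}(z)$. Since $\rho_A(y)\ge\rho_A(t)$, the lemma follows. □

The following estimate is the core of the lower bound.

**Proposition 5.** *Let $B$ have a singular value $x$ with singular vectors $u_0,v_0$. Let $O_1,O_2$ be independent Haar orthogonal matrices, and put $u=O_1u_0$, $v=O_2v_0$ and*

$$Y_s=O_1BO_2^{\mathrm T}+\sqrt sN,\qquad b_s(Y_s)=\mathbb E[uv^{\mathrm T}\mid Y_s],\qquad V(s)=\mathbb E\|b_s(Y_s)\|_{\mathrm F}^2.$$

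*Let $0<s_0<s_1\le1$, $\nu\ge3$ and $h>0$. If $s_0\rho_B(z)>1+10\nu^{-2}$ for all nonreal $z$ with $|z-x|\le h$, then*

$$V(s_1)\le\frac{C\nu^6}{h^2(s_1-s_0)^2}.$$

*Proof.* *Step 1: Dissipation.* Let $p_s$ be the density of $Y_s$. Both $p_s$ and $p_sb_s$ solve the heat equation, so

$$(\partial_s-\tfrac12\Delta)(p_s\|b_s\|_{\mathrm F}^2)=-p_s\|\nabla b_s\|^2.$$

The prior has compact support, so $p_s$ has Gaussian tails and $b_s$ has bounded spatial derivatives. Integrating gives $V'(s)=-\mathbb E\|\nabla b_s\|^2$.

Fix $s\in[s_0,s_1]$, and write $Y_s=\sum_j\hat\sigma_j\hat u_j\hat v_j^{\mathrm T}$. The $\hat\sigma_j$ are almost surely distinct and positive. We have $b_s(O YO')=Ob_s(Y)O'$ for all orthogonal $O,O'$. Applying this to sign changes of singular vectors shows that $b_s(Y_s)=\sum_jb_j\hat u_j\hat v_j^{\mathrm T}$.

Next, differentiate the same identity along rotations. The derivative of $b_s$ multiplies the direction $\hat u_j\hat v_k^{\mathrm T}\pm\hat u_k\hat v_j^{\mathrm T}$, $j<k$, by $(b_j\mp b_k)/(\hat\sigma_j\mp\hat\sigma_k)$. It multiplies $w\hat v_j^{\mathrm T}$ by $b_j/\hat\sigma_j$ when $w$ is orthogonal to all $\hat u_k$. These directions are mutually orthogonal.

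Let $\lambda_i$ be the eigenvalues of $\mathcal H(Y_s)$. Assign $\beta_i=|b_j|$ to $\lambda_i=\pm\hat\sigma_j$, and $\beta_i=0$ to the $a$ zero eigenvalues. We conclude that

$$\sum_{i,l}\frac{(\beta_i-\beta_l)^2}{(\lambda_i-\lambda_l)^2+\nu^2}\le4\|\nabla b_s\|^2.\tag{12}$$

*Step 2: Local averages.* For $E\in\mathbb R$, define

$$r(E)=\sum_l\frac1{(\lambda_l-E)^2+\nu^2},\qquad\mu(E)=\sum_l\frac{\beta_l}{(\lambda_l-E)^2+\nu^2},\qquad c_i=\frac{\mu(\lambda_i)}{r(\lambda_i)}.$$

We claim that

$$\mathbb E\sum_ic_i^2\le U\triangleq C\nu^2/h^2.\tag{13}$$

On an interval of length $\nu$, each of $r$ and $\mu$ varies by a factor at most $4$. If the interval contains $q\ge1$ eigenvalues, then $r\ge q/(2\nu^2)$ on it, and so $q/r^2\le C\nu^4/(1+r)$. Summing over a partition of $\mathbb R$ into such intervals gives

$$\sum_ic_i^2\le C\nu^3\int\frac{\mu(E)^2}{1+r(E)}\,dE.\tag{14}$$

Let $G=(\mathcal H(Y_s)-(E+i\nu)I)^{-1}$, so that $\operatorname{Im}\operatorname{tr}G=\nu r$. Let $g_u$ and $g_v$ be $\operatorname{Im}e^{\mathrm T}Ge$ for $e=(u,0)$ and $e=(0,v)$. Since $b_j=\mathbb E[\langle u,\hat u_j\rangle\langle v,\hat v_j\rangle\mid Y_s]$, the Cauchy-Schwarz inequality gives $\mu^2\le4\nu^{-2}\mathbb E[g_ug_v\mid Y_s]$. The conditional law of $(g_u,g_v,r)$ does not depend on $O_1,O_2$. The logarithms of $g_u$, $g_v$ and $1+r$ are $\nu^{-1}$-Lipschitz by Lemma 1, so concentration yields

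$$\mathbb E\frac{\mu^2}{1+r}\le\frac C{\nu^2}\cdot\frac{\mathbb Eg_u\,\mathbb Eg_v}{1+\mathbb Er}.\tag{15}$$

Apply Lemma 1 to $B$ with $W=EI$, choosing $\operatorname{Re}z_0\ge0$. The point $z_0$ is nonreal, because $\omega_1\omega_2\notin[0,\infty)$. Hence (7) and the hypothesis force $|z_0-x|>h$. Also, $\min_b|\omega_b|^2+x^2\le|z_0|^2+x^2\le|x+z_0|^2$. From (4), (6) and part 2) of Lemma 1,

$$\min\{\mathbb Eg_u,\mathbb Eg_v\}\le3\max_b\xi_b\cdot\frac{\min_b|\omega_b|^2+x^2}{|x^2-z_0^2|^2}\le\frac{3\nu(1+\mathbb Er)}{h^2}.$$

Thus (15) is at most $C(\mathbb Eg_u+\mathbb Eg_v)/(\nu h^2)$. Since $\int g_u\,dE=\int g_v\,dE=\pi$, (14) gives (13).

*Step 3: A Nash inequality.* Write $r_i=r(\lambda_i)$. By (12) and Jensen's inequality, $\sum_ir_i(\beta_i-c_i)^2\le4\|\nabla b_s\|^2$. Moreover, $\beta_i\le\nu^2\mu(\lambda_i)=\nu^2r_ic_i$. Therefore, either $\beta_i\le2c_i$ or $\beta_i^3\le4\nu^2c_i\,r_i(\beta_i-c_i)^2$. Hölder's inequality now gives

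$$2V=\mathbb E\sum_i\beta_i^2\le4U+(-16\nu^2V')^{2/3}U^{1/3}.$$

If $V(s_1)\le4U$, we are done. Otherwise $V>4U$ throughout $[s_0,s_1]$, and the last display implies $(V^{-1/2})'\ge1/(32\nu^2\sqrt U)$. Integrating over $[s_0,s_1]$ completes the proof. □

## IV. Main Results

We begin with the lower bound, which needs no assumption on the spectrum. Let $\mathbb P_A$ be the law of the $n$ samples when their mean is $O_1AO_2^{\mathrm T}$, with $O_1,O_2$ independent and Haar distributed.

**Theorem 6.** *There is an absolute constant $C_0$ such that the following holds. Let $t$ split $A$, let $\epsilon\in(0,1)$, and let $n\le(1-\epsilon)\rho_A(t)$. Let $A'$ be obtained from $A$ by replacing one copy of $\sigma_*$ with $t$. Then*

$$\max\{\mathrm{KL}(\mathbb P_A\|\mathbb P_{A'}),\ \mathrm{KL}(\mathbb P_{A'}\|\mathbb P_A)\}\le C_0\epsilon^{-10}.$$

*Consequently, $n_\alpha(A,t)>(1-\epsilon)\rho_A(t)$ whenever $\alpha<\frac14\exp(-C_0\epsilon^{-10})$.*

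*Proof.* After scaling, $\rho_A(t)\ge1/(1-\epsilon)$. Choose

$$s_0=1-\epsilon/2,\quad s_1=1-\epsilon/4,\quad\gamma=\epsilon/3000,\quad\nu^2=100/\epsilon,\quad h=\gamma^2D.$$

By Lemma 4, for $x$ between $t$ and $\sigma_*$ and nonreal $z$ with $|z-x|\le h$,

$$s_0\rho_{A_x}(z)\ge(1-\epsilon/10)(1+\epsilon/2)>1+10\nu^{-2}.$$

Let $p^x$ and $b^x$ be the density and posterior mean in Proposition 5, for $B=A_x$ and $s=s_1$. That proposition gives $\int\|b^x\|_{\mathrm F}^2\,p^x\le C\epsilon^{-9}D^{-2}$.

The derivative of the signal in $x$ is $uv^{\mathrm T}$, so $\partial_xp^x+\operatorname{div}(p^xb^x)=0$. The field $b^x$ is bounded and uniformly Lipschitz. Its flow therefore transports the densities $p^x$ into each other. By Minkowski's inequality, this gives a coupling of $Y\sim p^{\sigma_*}$ and $Y'\sim p^t$ with

$$\mathbb E\|Y-Y'\|_{\mathrm F}^2\le D^2\cdot C\epsilon^{-9}D^{-2}=C\epsilon^{-9}.$$

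Adding independent Gaussian noise of variance $\epsilon/4$ to $Y$ and $Y'$ produces $\mathbb P_A$ and $\mathbb P_{A'}$. By joint convexity, both divergences are at most $(2/\epsilon)\mathbb E\|Y-Y'\|_{\mathrm F}^2$.

Finally, $t$ does not split $A'$, so an $\alpha$-reliable rule abstains under $\mathbb P_{A'}$ with probability at least $1-\alpha$. If the rule also succeeds under $\mathbb P_A$ with probability at least $1-\alpha$, it gives a test whose two errors sum to at most $2\alpha$. By the Bretagnolle-Huber inequality, this sum is at least $\frac12e^{-\mathrm{KL}}$. □

We next show that the threshold is attained, and that knowledge of the spectrum is not needed for this purpose. Define the confidence set

$$\mathcal C\triangleq\Big\{B:\ \max_k\big|\sigma_k(\hat A)-\mathbb E\sigma_k(B+N/\sqrt n)\big|\le2\sqrt{(\ln m_2)/n}\Big\}.$$

Singular values are $1$-Lipschitz, so $\mathcal C$ contains the true matrix with probability at least $1-2/m_2$.

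**Theorem 7.** *Let $\epsilon,\alpha\in(0,1)$, and let $t$ split $A$ at $j$.*

1) *There is a constant $C_{\epsilon,\alpha}$, depending only on $\epsilon$ and $\alpha$, such that*

$$n_\alpha(A,t)\le\big\lceil\max\{(1+\epsilon)\rho_A(t),\ C_{\epsilon,\alpha}\kappa_A(t)\}\big\rceil.$$

2) *Consider any sequence of problems with $m_2\to\infty$, $n\ge(1+\epsilon)\rho_A(t)$ and $\kappa_A(t)\ln^{16}m_2=o(n)$. With probability tending to one, $t$ splits every $B\in\mathcal C$ at $j$.*

*Proof.* After scaling, $\rho\triangleq\rho_A(t)\le1/(1+\epsilon)$, and $\kappa\triangleq\kappa_A(t)\le1$ is as small as we wish. Define $W_0$ by $w_1=(t^4+a/S)^{1/4}$ and $w_2=t^2/w_1$, with $w_2=0$ if $t=0$. By (4), for any $B$, the matrix $\mathcal H(B)-W_0$ is invertible with $j$ positive eigenvalues if and only if $t$ splits $B$ at $j$.

The two diagonal blocks of $G_0=(\mathcal H(A)-W_0)^{-1}$ have equal Frobenius norms, so (5) gives $\frac12\|G_0\|_{\mathrm F}^2=\rho$. Since $w_2^2\le w_1^2\le t^2+\sqrt{a/S}$, each block (4) has squared norm at most $2\kappa$. If $a\ge1$, then $S_k\le K_k^2$ gives $w_1^{-2}\le\sqrt S\le\sqrt{\kappa\rho}$. Hence $\|G_0\|_{\mathrm s}\le1/L$, with $L=(4\kappa)^{-1/4}$.

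For 1), output $j$ on the event $\mathcal E$ of Lemma 2, applied with $\epsilon/2$ in place of $\epsilon$, and abstain otherwise. This rule depends on $A$ only through its singular values. For small $\kappa$, it succeeds with probability at least $1-\alpha$ by Lemma 2, and it is $\alpha$-reliable by Lemma 3.

For 2), put $\delta=2\sqrt{\ln m_2}$ and $L'=L^{1/4}/2$. The assumption gives $\delta=o(\sqrt{L'})$. Any two matrices $A,B\in\mathcal C$ satisfy

$$\max_k|\mathbb E\sigma_k(A+N)-\mathbb E\sigma_k(B+N)|\le2\delta.\tag{16}$$

It thus suffices to show that $t$ splits at $j$ every fixed $B$ satisfying (16).

Choose a realization $Y_0$ of $A+N$ that satisfies the conclusion of Lemma 2 and has all singular values within $\delta$ of their means. With probability at least $1-2/m_2$, the matrix $B+N$ is within $4\delta$ of $Y_0$ in spectral norm, after suitable rotations. By the resolvent identity, such a perturbation changes the norms of $\hat G$ by factors $1+o(1)$, changes $\Phi(\hat G)$ by $O(\delta/\epsilon)$, and preserves the signs of the eigenvalues. So $B+N$ satisfies $\mathcal E(W,W_0,j,L'/2,20/\epsilon)$ with probability tending to one, and Lemma 3 applies. □

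**Remark 8.** *Since $\kappa_A\le2\rho_A$, for small fixed $\alpha$ the sample complexity is of order $\max\{1,\rho_A(t)\}$ for every $A$ and every $t$ that splits it. When $\kappa_A(t)=o(\rho_A(t))$, the value $\rho_A(t)$ is the sharp threshold for vanishing error. For $A=0$ it equals the BBP threshold $\sqrt{m_1m_2}/t^2$. For $t=0$ it is (2), which depends on all the modes. For example, an $m\times m$ matrix with $\sigma_k=1/k$ has threshold $(1+o(1))m^3/3$ for certifying invertibility, although $\sigma_m^{-2}=m^2$.*

We now turn to worst-case problems. We call a task *solvable* if some procedure has error probability tending to zero, uniformly over the stated class, as $m_2\to\infty$.

**Theorem 9.** *Fix $\epsilon\in(0,1)$ and $c>0$.*

1) *Testing $\operatorname{rank}A<m_2$ against $\sigma_{m_2}\ge\eta$ is solvable if $n\eta^2\ge(1+\epsilon)\big(m_2+\sqrt{m_2(m_1-m_2)}\big)$. It is not solvable if $n\eta^2\le(1-\epsilon)\big(m_2+\sqrt{m_2(m_1-m_2)}\big)$.*

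*In the remaining parts, let $m_1=m_2=m$.*

2) *Finding the rank of a matrix with no singular value in $(0,\eta)$ is solvable if $n\eta^2\ge3(1+\epsilon)m$, and not if $n\eta^2\le3(1-\epsilon)m$.*

3) *Estimating the smallest singular value of an arbitrary matrix within $c\sqrt{m/n}$ is solvable if $c>1/2$, and not if $c<1/2$.*

4) *Estimating all singular values of an arbitrary matrix simultaneously within $c\sqrt{m/n}$ is solvable if $c>\sqrt3/2$, and not if $c<\sqrt3/2$.*

For comparison, the singular values of $\hat A$ achieve the constant $2$ in part 4), by Weyl's inequality, and do no better at $A=0$.

*Proof.* 1) Under the alternative, (2) is largest when all singular values equal $\eta$. Its value is then $(m_2+\sqrt{am_2})/\eta^2$. Also $\kappa_A(0)\le(1+\sqrt a)/\eta^2$, which is smaller by a factor of at least $\sqrt{m_2}$. Apply Theorem 6 and part 2) of Theorem 7.

2) At $t=\eta/\sqrt3$, every admissible singular value has $K_k\le3/\eta^2$. Hence $\rho_A(t)\le3m/\eta^2$ and $\kappa_A(t)\le3/\eta^2$, and Theorem 7 applies.

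Conversely, let $r=\lfloor4m/9\rfloor$, and let $A^{(r)}$ have $r$ singular values equal to $\eta$ and the others zero. On $(0,\eta)$, the convex function

$$\frac5{9t^2}+\frac{4(\eta^2+t^2)}{9(\eta^2-t^2)^2}$$

has minimum $3/\eta^2$, at $t=\eta/\sqrt3$. So the thresholds of $A^{(r)}$ and $A^{(r-1)}$ are at least $(3-o(1))m/\eta^2$ on this interval. Let $t$ minimize $\rho_{A^{(r)}}$ there. Then $\rho'_{A^{(r)}}(t)=0$ and $\rho'_{A^{(r-1)}}(t)<0$. Theorem 6 thus moves one $\eta$ down to $t$ in the first matrix, and one zero up to $t$ in the second.

Both moves produce the same law $\mathbb P'$, whose divergence from each of the two original laws is bounded. For any estimate $\hat r$, one of the events $\{\hat r\ne r\}$ and $\{\hat r\ne r-1\}$ has $\mathbb P'$-probability at least $1/2$. By data processing, its probability under the corresponding original law is bounded away from zero.

3) The lower bound follows from 1), by taking $2c<\eta\sqrt{n/m}<1$. For $c>1/2$, let $d=2c\sqrt{m/n}$ and $\hat t=\inf_{B\in\mathcal C}\sigma_m(B)$. If $\sigma_m\ge d$, then at $t=\sigma_m-d$ every $K_k$ is at most $d^{-2}$, and Theorem 7 gives $\hat t\ge\sigma_m-d$. If $\sigma_m<d$, this inequality is trivial. Since also $\hat t\le\sigma_m$ when $A\in\mathcal C$, the estimate $\hat t+d/2$ succeeds.

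4) The lower bound follows from 2), by taking $2c<\eta\sqrt{n/m}<\sqrt3$. For the upper bound, estimate $\sigma_j$ by the midpoint of its range over $\mathcal C$. It suffices to exclude a sequence of pairs $A,B$ that satisfy (16) and

$$\sigma_j(A)-\sigma_j(B)>(\sqrt3+5\epsilon)\sqrt m.$$

We first show that the two spectra agree on the scale $\sqrt m$. Let $\mathcal N_A(x)$ count the eigenvalues of $\mathcal H(A)$ above $x$. Put $x_0=\sigma_j(B)$ and $f_m(x)=(\mathcal N_A-\mathcal N_B)(x_0+\sqrt m\,x)/m$. Then $|f_m|\le2$. By (16), Weyl's inequality and $\mathbb E\|N\|_{\mathrm s}\le2\sqrt m$, we also have $\|f_m\|_1\le C$.

Write $g_A(z)=\operatorname{tr}(\mathcal H(A)-zI)^{-1}$ and $\bar g_A(z)=\mathbb Eg_{A+N}(z)$. For square matrices, the two diagonal blocks of this resolvent have equal traces. For $\operatorname{Im}z\ge2\sqrt m$, Lemma 1 thus gives

$$\bar g_A(z)=g_A\big(z+\bar g_A(z)/2\big)+O(1),$$

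and the same holds for $B$. In this region all these functions are $\frac12$-Lipschitz, and $\bar g_A-\bar g_B=O(\delta)$ by (16) and concentration. By the contraction principle, $z+\bar g_A(z)/2$ takes every value $\omega$ with $\operatorname{Im}\omega\ge3\sqrt m$. Hence $g_A(\omega)-g_B(\omega)=O(\delta)$ at all such points. Integrating by parts, we get

$$\int\frac{f_m(x)}{(x-w)^2}\,dx=O(\delta/\sqrt m)\quad\text{for }\operatorname{Im}w\ge3.$$

Any weak-$*$ limit of $f_m$ is therefore real and integrable, with vanishing Cauchy transform. So $f_m\to0$ weak-$*$ in $L^\infty$.

Let $b=x_0+\epsilon\sqrt m$ and $\mathcal I=(b,\ b+(\sqrt3+3\epsilon)\sqrt m)$. Between $\sigma_j(B)$ and $\sigma_j(A)$ we have $\mathcal N_A\ge j>\mathcal N_B$. Averaging $\mathcal N_A-\mathcal N_B$ over the two intervals of length $\epsilon\sqrt m$ adjacent to $\mathcal I$ shows that $A$ and $B$ have $r_A,r_B=o(m)$ singular values in $\mathcal I$. Take both matrices diagonal, and delete the columns carrying those values to obtain $A^-$ and $B^-$. The levels in $\mathcal I$ split $A^-$ at some $j_A\ge j$, and split $B^-$ at some $j_B\le j-1-r_B$.

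Put $t_1=b+(1+\epsilon)\sqrt m$ and $t_2=b+(1+2\epsilon)\sqrt m$. Since

$$\tfrac12\big[(\sqrt3-1)^{-2}+(\sqrt3+1)^{-2}\big]=1,$$

there is $c_\epsilon>0$ such that every remaining mode has $K_k\le(1-2c_\epsilon)/m$ for $t\in[t_1,t_2]$. For such $t$, Lemma 2 applies to both $A^-$ and $B^-$ with $W_0=tI$.

Define $\vartheta_A(t)=t-g_{A^-}(t)/2$, and define $\vartheta_B$ similarly. Both diagonal values of $W$ in Lemma 2 equal $\vartheta(t)+o(\sqrt m)$. Lemma 2 and the interlacing of singular values under column deletion now give, with probability tending to one,

$$\sigma_j(A+N)\ge\vartheta_A(t_2)-o(\sqrt m),\qquad\sigma_j(B+N)\le\vartheta_B(t_1)+o(\sqrt m).\tag{17}$$

For large $m$ we have $\vartheta_A'\ge c_\epsilon$ on $[t_1,t_2]$. To compare $\vartheta_A$ with $\vartheta_B$, choose a fixed smooth function $\phi$ such that $m^{-1/2}\phi((x-x_0)/\sqrt m)=1/(x-t_1)$ for $x\notin\mathcal I$. Then $\phi'$ is integrable, and since only $o(m)$ modes were deleted,

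$$g_{A^-}(t_1)-g_{B^-}(t_1)=\sqrt m\int\phi'f_m+o(\sqrt m)=o(\sqrt m).$$

The two bounds in (17) are thus separated by at least $(\epsilon c_\epsilon-o(1))\sqrt m$. By concentration, this contradicts (16). □

## V. Applications

### A. Channel State Estimation

In a multiple-antenna system, the channel matrix $A$ is complex, and each round of orthogonal pilots gives one sample $A+N$ with i.i.d. $\mathcal{CN}(0,1)$ noise. Splitting $A$ at level $t$ amounts to finding the number of eigenchannels whose gain exceeds $t$.

**Proposition 10.** *Theorems 6, 7 and 9 hold for complex matrices with i.i.d. $\mathcal{CN}(0,1)$ noise and Haar unitary rotations, with the same $\rho_A$, $\kappa_A$ and minimax constants.*

*Proof.* Replace transposes by adjoints and allow complex vectors. Identity (3) then holds for all $M$ without the term $\Psi$, and (6) holds with either $G$ or $G^*$ on the right. The gradient and quadratic variation bounds in Lemmas 1 and 2 remain valid. Lemma 4 involves only singular values.

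In Proposition 5, the coefficients $b_j$ are real by invariance under complex conjugation, and the same real rotations give (12). Each real coordinate now has half the variance, which changes the dissipation identity and the divergence bound by factors of $2$. The other steps are unchanged. □

In particular, when $\kappa_A(0)=o(\rho_A(0))$, (2) is the sharp number of pilot rounds for certifying that the channel supports $m_2$ parallel streams.

### B. HGR Maximal Correlation

Fix finite alphabets $\mathcal X,\mathcal Y$ with $|\mathcal X|\ge|\mathcal Y|$, and known positive marginals. In terms of the canonical dependence matrix $\tilde B$ [1], the joint distribution is

$$P_{XY}(x,y)=P_X(x)P_Y(y)+\sqrt{P_X(x)P_Y(y)}\,\tilde B(x,y).$$

The matrix $\tilde B$ acts between the orthogonal complements of $\sqrt{P_Y}$ and $\sqrt{P_X}$. It can thus be identified with an $m_1\times m_2$ matrix, where $m_1=|\mathcal X|-1$ and $m_2=|\mathcal Y|-1$.

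At $\tilde B=0$, the score in the direction $M$ is $M(x,y)/\sqrt{P_X(x)P_Y(y)}$, whose variance is $\|M\|_{\mathrm F}^2$. By local asymptotic normality [21], for $\tilde B=M/\sqrt n$ with $M$ in a compact set, the experiment converges to that of observing $M+N$. In this limit experiment, Theorems 6 and 7 place the boundary for certifying the number of HGR correlations above $t$ at $n=\rho_{\tilde B}(t)$, under the single-mode condition of Remark 8. This statement concerns weak dependence with the alphabets fixed as $n\to\infty$. We do not prove it for alphabets that grow with $n$ at a prescribed rate.

## References

[1] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

[2] Q. Chen and Z. Fang, "Improved inference on the rank of a matrix," arXiv:1812.02337, 2018.

[3] X. Xu, W. Wang, and S.-L. Huang, "On the sample complexity of estimating small singular modes," in *Proc. IEEE ISIT*, 2020.

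[4] S. Thépaut and N. Verzelen, "Optimal estimation of Schatten norms of a rectangular matrix," arXiv:2111.13551, 2021.

[5] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[6] A. Onatski, M. J. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, vol. 41, 2013.

[7] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, 2018.

[8] A. El Alaoui and M. I. Jordan, "Detection limits in the high-dimensional spiked rectangular model," in *Proc. COLT*, 2018.

[9] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, vol. 46, 1997.

[10] R. B. Dozier and J. W. Silverstein, "Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices," *J. Multivariate Anal.*, vol. 98, 2007.

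[11] P. Loubaton and P. Vallet, "Almost sure localization of the eigenvalues in a Gaussian information plus noise model. Application to the spiked models," *Electron. J. Probab.*, vol. 16, 2011.

[12] M. Capitaine, "Exact separation phenomenon for the eigenvalues of large information-plus-noise type matrices, and an application to spiked models," *Indiana Univ. Math. J.*, vol. 63, 2014.

[13] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

[14] S. G. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton-Jacobi equations," *J. Math. Pures Appl.*, vol. 80, 2001.

[15] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] L. Erdős and H.-T. Yau, "Gap universality of generalized Wigner and β-ensembles," *J. Eur. Math. Soc.*, vol. 17, 2015.

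[17] P. Bourgade and H.-T. Yau, "The eigenvector moment flow and local quantum unique ergodicity," *Comm. Math. Phys.*, vol. 350, 2017.

[18] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group," *Ann. of Math.*, vol. 162, 2005.

[19] P. von Soosten and S. Warzel, "Random characteristics for Wigner matrices," *Electron. Commun. Probab.*, vol. 24, 2019.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] L. Le Cam and G. L. Yang, *Asymptotics in Statistics*, 2nd ed. Springer, 2000.
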